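# Non-Compliant Bandits with Few Overrides

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a non-compliant bandit, a downstream system may override the action that the agent proposes. Kveton et al. (2023) obtain $\tilde O(\sqrt n)$ regret over $n$ rounds by learning which actions comply. We ask how few overrides such learning needs. We study a deterministic linear rule on $d\ge2$ features. Actions are drawn afresh in each round from a bounded density that covers part of the rule's boundary, and a default action always complies. For fixed $d$, any fixed budget of $k$ overrides, and known rewards, we determine the minimax regret up to logarithmic factors. Its exponent is given by an explicit recursion. With one override it is $(d+3)/(d+4)$. Unknown linear rewards add only $\tilde O(d\sqrt n)$. As a result, for every $d\ge3$, exactly $d+3$ overrides are necessary and sufficient for $\tilde O(\sqrt n)$ regret in this setting.

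**KEYWORDS:** bandits; non-compliance; lower bounds; safe exploration; convex geometry

## 1 INTRODUCTION

A bandit algorithm learns by trying actions whose outcomes are uncertain. When it is one stage of a larger system, a later stage may refuse some of these actions and take others instead. Kveton et al. [10] call this a *non-compliant bandit*. Their algorithm `CompUCB` learns a linear reward model and a logistic compliance model, and has $\tilde O(d\sqrt n)$ regret.

The compliance model is meant to keep the agent away from actions that get overridden. Regret measures this goal only loosely, because it charges an override no more than any other lost round. When the downstream stage enforces a policy, such as an age restriction, an operator may tolerate only a few violations. Such rules are often deterministic. Kveton et al. test one and observe sublinear regret, but their bound grows exponentially with the slope of the logistic function and does not cover this case. We ask how many overrides an agent needs to reach their $\sqrt n$ rate against a deterministic rule, and what it loses with fewer.

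To our knowledge, earlier work does not answer this. Other studies of non-compliance [3, 8, 17] and of product reward models [18] do not limit overrides. The refined logistic analysis of Faury et al. [4] keeps a term that is exponential in the slope. Safe linear bandits [2, 7] avoid violations altogether, but rely on real-valued observations that are informative about the constraint. Contextual pricing [9, 11, 13] has binary feedback, but the agent chooses the threshold that it tests and rejections are not capped.

The closest works treat two kinds of error differently. They include apple tasting [6, 14], auditing [15], which counts only negative labels, and the trade-off between mistakes and abstentions of Sayedi et al. [16], who connect it to the egg-dropping puzzle. None of them gives the rate for a halfspace with a fixed number of errors and randomly arriving actions.

We find this rate. For the model in Section 2, we prove a lower bound of $\tilde\Omega(n^{\alpha_k})$ for every agent that is overridden at most $k$ times. We also give an algorithm, `PeelUCB`, that never exceeds this budget and has regret $\tilde O(n^{\alpha_k}+d\sqrt n)$. The exponent is an explicit rational number and satisfies

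$$\alpha_k=\frac{D}{D+k-\epsilon_k},\qquad D=d+2-2^{1-d},\qquad 0\le\epsilon_k\le\frac4{d+3}.$$

For $d\ge3$, it first drops below $1/2$ at $k=d+3$. These are rates in $n$, with all other parameters fixed.

Section 2 defines the model and Section 3 presents `PeelUCB`. Section 4 states and discusses the bounds, Section 5 evaluates the exponents, and Section 6 concludes. The proofs are in the appendices.

## 2 SETTING

We write $\|x\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $|P|$ for the volume of $P$ in its own dimension. The parameters $d\ge2$, $K\ge1$, $k\ge0$, and $S\ge4$ are fixed and known, and the horizon $n\ge3$ is known. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $d,K,k,S$.

### 2.1 Deterministic Compliance

In round $t$, the agent sees the action set $\mathcal A_t=\{0,X_{t,1},\dots,X_{t,K}\}\subset\mathbb R^d$. The action $0$ is the *default*. The *items* $X_{t,i}$ are i.i.d. with a density $p$. We assume that $p\le S$ everywhere, $p\ge1/S$ on the unit ball, and $p=0$ outside the ball of radius $S$.

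The compliance function is

$$g(a)=\mathbb 1\{a^\top\psi_*\le1\},\qquad \psi_*\in\Psi=\{\psi:2\le\|\psi\|\le S\},$$

where $\psi_*$ is unknown. So the default complies, and the boundary of the rule crosses the unit ball. After a shift and a rescaling, this covers the uniform features and threshold rule in Section 5.2 of [10]. The action sets are fresh in each round, as in their Section 5.5. The default is our addition. Without it, some rounds would have no compliant action.

The agent proposes $A_t\in\mathcal A_t$. If $A_t$ complies, it is taken. Otherwise an *override* occurs, and a compliant member of $\mathcal A_t$ is taken. The *fallback rule* that selects it may be random, but depends on $\psi_*$ only through which members of $\mathcal A_t$ comply.

The agent observes the taken action $\tilde A_t$ and its mean reward $f(\tilde A_t)$ plus independent $1$-sub-Gaussian noise. Here $f(a)=(1,a)^\top\theta_*$, and $f\in[0,1]$ on the support of $p$.

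### 2.2 Override Budget

We use the regret of [10],

$$R(n)=\mathbb E\left[\sum_{t=1}^n\Big(\max_{a\in\mathcal A_t}g(a)f(a)-g(A_t)f(A_t)\Big)\right].$$

Let $N$ be the number of overrides in $n$ rounds. The goal is to minimize $R(n)$ subject to $N\le k$.

## 3 ALGORITHM

The main idea is to make each override as informative as possible. Every accepted proposal removes a cap from the set of plausible parameters. If the agent only ever removes thin caps of an ellipsoid, then an override places $\psi_*$ in one such cap. This reveals both the position and the orientation of the rule. In one dimension, the idea reduces to the cautious upward search of Kleinberg and Leighton [9].

### 3.1 Algorithm Design

*Phase* $j$ consists of the rounds that are preceded by exactly $j$ overrides. Its scales come from a recursion. Let $u^{(0)}=0\in\mathbb R^d$. Given $u=u^{(j)}$, define $H_j$ and $u^{(j+1)}$ by

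$$2(H_j-u_1)+\frac12\sum_{i=2}^d(H_j-u_i)=1,\qquad u^{(j+1)}=\Big(\frac{u_2+H_j}2,\dots,\frac{u_d+H_j}2,H_j\Big).\tag{1}$$

Our exponents are

$$\tau_k=u^{(k)}_1,\qquad \alpha_k=\frac1{1+\tau_k}.$$

For $\rho\in(0,1)$, define *widths* $w_{j,i}=\rho^{u^{(j)}_i}$ and *depths* $h_j=\rho^{H_j}$. Then (1) says that

$$\frac{h_j^2}{w_{j,1}^2}\prod_{i=2}^d\sqrt{\frac{h_j}{w_{j,i}}}=\rho,\qquad w_{j+1,i}=\sqrt{h_jw_{j,i+1}}\ \ (i<d),\qquad w_{j+1,d}=h_j.\tag{2}$$

By Proposition 3 below, $w_{j,1}\ge\dots\ge w_{j,d}\ge h_j$ and $w_{j+1,i}\le w_{j,i}$. The algorithm uses $\rho=(\log n/n)^{\alpha_k}$.

Let $V_t$ be the set of $\psi\in\Psi$ that agree with the compliance of all proposals before round $t$. An action $a$ is *certified* if $a^\top\psi\le1$ for all $\psi\in V_t$.

Each phase $j<k$ has a *frame*, which is a center $\bar\psi$ and a positive definite matrix $M$. Let

$$r_t=\sup_{\psi\in V_t}\|\psi-\bar\psi\|_{M^{-1}},\qquad \varepsilon_j=h_j/w_{j,1}.$$

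An action $a$ is *admissible* if

$$a^\top\bar\psi+(1-\varepsilon_j)\,r_t\|a\|_M\le1.\tag{3}$$

This is the pessimistic test of safe linear bandits [2], with a radius that is deliberately a little too small.

**Algorithm 1** `PeelUCB`: UCB with at most $k$ overrides.

1. Set $j\leftarrow0$ and $(\bar\psi,M)\leftarrow(0,I_d)$.
2. For $t=1,\dots,n$:
   - If $j<k$ and $X_{t,1}$ is admissible but not certified, propose $X_{t,1}$.
   - Otherwise, let `LinUCB` choose among the certified actions in $\mathcal A_t$.
   - After an override, set $j\leftarrow j+1$, and build a new frame if $j<k$.

Certified actions always comply, so $N\le k$.

### 3.2 Reward Model Estimation

We run `LinUCB` [1] with features $(1,a)$ and confidence level $1-1/n$, on the rounds in which it chooses. Theorem 3 of [1] allows adaptively chosen action sets. It bounds the expected regret against the best certified actions by $O(d\sqrt n\log(Sn))$. If $f$ is known, we propose the best certified action instead.

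### 3.3 Compliance Model Estimation

Let $V$ be the set $V_t$ at the start of phase $j\ge1$, and pick any $\hat\psi\in V$. Appendix B constructs an orthonormal basis $e_1,\dots,e_d$ and a constant $B_j$, depending only on $d,S,j$, such that

$$|e_i^\top(\psi-\hat\psi)|\le B_jw_{j,i}\quad\text{for all }\psi\in V\text{ and all }i.\tag{4}$$

Choose the sign of $e_1$ so that $e_1^\top\hat\psi\ge0$. Let $\xi$ be a unit vector orthogonal to $\hat\psi$ that maximizes $e_1^\top\xi$. The action $\bar a=\hat\psi/\|\hat\psi\|^2+\xi/4$ satisfies

$$\bar a^\top\hat\psi=1,\qquad\|\bar a\|\le3/4,\qquad e_1^\top\bar a\ge1/S.\tag{5}$$

The new frame is

$$M=20S\sqrt d\,B_j\sum_{i=1}^dw_{j,i}e_ie_i^\top,\qquad\bar\psi=\hat\psi-M\bar a.\tag{6}$$

Thus $V$ lies near the surface of the new ellipsoid, where the tangent planes correspond to items that actually arrive. The analysis needs $n$ to exceed a constant. For smaller $n$, the algorithm proposes only certified actions.

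## 4 ANALYSIS

Our main result is a lower bound. It holds for randomized agents, even if they may exceed the budget half of the time.

**Theorem 1.** *Fix any density and fallback rule as in Section 2, and let $f(a)=1/2+a_1/(2S)$. All three may be known to the agent. If $\mathbb P(N\le k)\ge1/2$ for every $\psi_*\in\Psi$, then for some $\psi_*\in\Psi$,*

$$R(n)\gtrsim n^{\alpha_k}(\log n)^{-(1-\alpha_k)}.$$

*Proof.* See Appendix A. □

**Theorem 2.** *On every instance of Section 2, `PeelUCB` has $N\le k$ and*

$$R(n)\le Cn^{\alpha_k}(\log n)^{1-\alpha_k}+O(d\sqrt n\log(Sn)),$$

*where $C$ depends only on $d,K,k,S$. The second term is absent when $f$ is known.*

*Proof.* See Appendix B. □

The next result describes the exponent.

**Proposition 3.** *Let $D=d+2-2^{1-d}$.*

*(a) For all $j$, $u^{(j)}_1\le\dots\le u^{(j)}_d<H_j$. Hence $u^{(j+1)}>u^{(j)}$ entrywise.*

*(b) We have $\tau_1=1/(d+3)$, and $\epsilon_k=k-D\tau_k$ lies in $[0,4/(d+3)]$ for all $k$.*

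*(c) If $d\ge3$, then $\tau_{d+2}<1<\tau_{d+3}$. If $d=2$, then $\tau_3<1<\tau_4$.*

*Proof.* See Appendix C. □

Combining the three results gives the threshold.

**Corollary 4.** *Let $d\ge3$. In the model of Section 2, `PeelUCB` with budget $d+3$ has regret $O(d\sqrt n\log(Sn))+o(\sqrt n)$. Every agent with budget $d+2$ has worst-case regret $\Omega(n^{1/2+c})$, where $c>0$ depends only on $d$. For $d=2$, the same holds with budgets $4$ and $3$.*

The recursion has a simple interpretation. Suppose that the plausible set has widths $w_1\ge\dots\ge w_d$. An item of unknown compliance then arrives with probability about $w_1$, which is the regret per round. Peeling the set to depth $h$ at a time takes $w_1/h$ layers. Each layer waits for items with the right offset and direction, which arrive with probability $h\prod_{i\ge2}\sqrt{h/w_i}$.

The first equation in (2) therefore sets the regret of each phase to $1/\rho$. The other two give the shape of the cap that the override leaves. The last phase costs $n\rho^{\tau_k}$, and balancing the two costs yields $n^{\alpha_k}$.

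The difficulty in Theorem 1 is that an arbitrary agent need not work in layers or with ellipsoids. Tracking the volume of the plausible set is also not enough, because its shape determines the cost of later phases. We track all $d$ widths, using two facts about general convex bodies. Shallow cuts by random hyperplanes remove little volume (Lemma 5). In any sequence of cuts, most of the volume removed by deep cuts lies in caps that are also wide (Lemma 6). So an agent must either wait long for an override or learn little from it.

Both theorems extend to steep logistic compliance, $g(a)=\mu(\beta(1-a^\top\psi_*))$, where $\mu$ is the sigmoid and $\beta\ge n^2$. Draw a compliance bit for each available action. Since $X_{t,i}^\top\psi_*$ has a bounded density, each bit differs from the deterministic one with probability $\lesssim1/\beta$. The two interactions thus agree with probability $1-O(1/n)$, and their regrets differ by $O(1)$. For large $n$, Theorem 1 then applies to agents with $\mathbb P(N\le k)\ge2/3$, and Theorem 2 holds with $\mathbb P(N\le k)=1-O(1/n)$.

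## 5 EXAMPLES

The table lists exact iterates of (1), with the exponents rounded.

| $k$ | $u^{(k)}$ for $d=2$ | $\alpha_k$ | $u^{(k)}$ for $d=3$ | $\alpha_k$ |
|---|---|---|---|---|
| 1 | $(1,2)/5$ | 0.833 | $(1,1,2)/6$ | 0.857 |
| 2 | $(13,16)/25$ | 0.658 | $(25,31,38)/72$ | 0.742 |
| 3 | $(99,118)/125$ | 0.558 | $(499,541,626)/864$ | 0.634 |
| 4 | $(677,764)/625$ | 0.480 | $(8137,8647,9782)/10368$ | 0.560 |
| 5 | | | $(123595,130405,143426)/124416$ | 0.502 |

For $d=10$, the dimension in Section 5.2 of [10], the minimax regret is linear with no override and $\tilde\Theta(n^{13/14})$ with one. The $\sqrt n$ rate needs exactly $13$.

## 6 CONCLUSIONS

We determine the regret exponent of a non-compliant bandit with a deterministic linear rule, random action sets, a compliant default, and any fixed override budget. In this model, for $d\ge3$, the $\sqrt n$ rate of [10] is attainable with $d+3$ overrides and no fewer.

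The results have three limitations. First, we do not optimize the constants, which may be exponential or worse in $d$, $K$, and $k$. The threshold is therefore a statement about long horizons. Second, we make no claim about the running time of `PeelUCB`. Third, the algorithm assumes that the rule is exactly linear and does not change. Removing these limitations is left open.

## A PROOF OF THEOREM 1

**Geometry.** For a convex body $P$ and a unit vector $\xi$, let $\ell_\xi(P)$ be the length of the longest chord parallel to $\xi$. Let $\sigma_\xi(P)=\frac12\int_{\partial P}|\nu^\top\xi|$, where $\nu$ is the outer unit normal. This is the volume of the projection of $P$ along $\xi$. Define

$$\omega_i(P)=\max_{\dim L=i}\ \min_{\xi\in L,\,\|\xi\|=1}\ell_\xi(P),$$

where $L$ ranges over linear subspaces. In particular, $\omega_1$ is the diameter. We use four standard facts.

- **(G1)** $\ell_\xi(P)\sigma_\xi(P)/d\le|P|\le\ell_\xi(P)\sigma_\xi(P)$. This holds because chord length is a concave function on the projection.
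- **(G2)** If $F$ is a hyperplane section of $P$, and $P$ has width $b$ in the direction normal to $F$, then $|P|\ge b|F|/d$. This follows by inscribing cones over $F$.
- **(G3)** If $Q\subseteq P$ is convex and $|Q|\ge\gamma|P|$, then $\omega_i(Q)\ge\gamma\omega_i(P)/d$. This follows from (G1) and $\sigma_\xi(Q)\le\sigma_\xi(P)$.
- **(G4)** $P$ lies in a box with sides $\lesssim\omega_i(P)$, and $|P|\asymp\prod_i\omega_i(P)$. Indeed, by John's theorem, $P$ lies between an ellipsoid and its dilation by $d$. The $\omega_i$ are monotone under inclusion and equal the axis lengths on ellipsoids.

**Prior.** Draw $\psi_*$ uniformly from the ball $P_0\subset\Psi$ with center $(3,0,\dots,0)$ and radius $1/2$. Let $R$ be the regret averaged over this prior. It suffices to bound $R$ from below.

After each override, we reveal the compliance of all $K$ items of that round. The taken action and its reward then carry no further information about $\psi_*$. So the posterior before round $t$ is uniform on a convex body, which in this appendix we denote by $V_t$. We ignore null sets throughout.

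**Step 1: Uncertainty causes regret.** We show that

$$R\gtrsim\mathbb E\left[\sum_{t=1}^n\omega_1(V_t)\right].\tag{7}$$

Condition on the history before round $t$, and let $\xi$ be the direction of a diameter of $V_t$. Take $v=(1,x)$ with $x\in\mathbb R^{d-1}$ and $\|x\|\le1$. Under the posterior, $v^\top\psi_*$ lies in $[2,4]$, and its range has length at least $|v^\top\xi|\,\omega_1(V_t)$. By (G2), its density is at most $d$ divided by the length of its range. So its interquartile interval $I_v$ has length at least $|v^\top\xi|\,\omega_1(V_t)/(2d)$.

For $y\in I_v$, the action $a=v/y$ lies in the unit ball, has $a_1\ge1/4$, and complies with posterior probability in $[1/4,3/4]$. The map $(x,y)\mapsto a$ is injective with Jacobian $y^{-d-1}\asymp1$. Also, $\int|v^\top\xi|\,dx\gtrsim1$ uniformly in $\xi$, by compactness. Hence, with probability $\gtrsim\omega_1(V_t)$, the item $X_{t,1}$ is such an action and all other items have a non-positive first entry.

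In such a round, proposing $X_{t,1}$ loses at least $f(0)=1/2$ with probability at least $1/4$. Any other proposal loses at least $1/(8S)$ with probability at least $1/4$. Since the regret of a round is never negative, (7) follows. In particular, $1\lesssim R\le n$.

Let $\gamma=1/(10k+20)$. By Markov's inequality and $V_{t+1}\subseteq V_t$, there is an event $\mathcal E$ of probability at least $1-\gamma$ on which

$$t\,\omega_1(V_t)\lesssim R\quad\text{for all }t\le n.\tag{8}$$

**Step 2: One phase.** Define $w_{j,i}$ and $h_j$ as in Section 3.1, but with

$$\rho=\frac1{(R+1)\log n}.$$

Note that $\log(1/\rho)\lesssim\log n$. Let $P_j$ be the support of the posterior at the start of phase $j$. Call the phase *wide* if $\omega_i(P_j)\ge c_jw_{j,i}$ for all $i$, where the constants $c_j>0$ are chosen inductively. Phase $0$ is wide with $c_0=1$.

Condition on the history at the start of a wide phase $j\le k$, and write $P=P_j$. Simulate the remaining rounds as if every proposal complied. The simulation uses the items, the reward noise, and the agent's random bits, so it is independent of $\psi_*$. It produces proposals $A_t^\circ$, nested sets $V_t^\circ\subseteq P$, and disjoint pieces

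$$Q_t=\{\psi\in V_t^\circ:\psi^\top A_t^\circ>1\}.$$

We stop it if $V_t^\circ$ becomes null. The real interaction follows the simulation until the phase ends, and an override ends the phase in round $t$ exactly when $\psi_*\in Q_t$.

We exclude four events, each of conditional probability at most $\gamma$.

*(i) For some $t$, $\psi_*\in V_t^\circ$ and $|V_t^\circ|<\gamma|P|$.* The probability bound holds because the sets are nested. Outside this event, (G3) gives $\omega_i(V_t)\gtrsim w_{j,i}$ throughout the phase. On $\mathcal E$, (8) then shows that every round of the phase has $t\le T$, for a deterministic $T\asymp R/w_{j,1}$.

*(ii) For some $t\le T$, $\psi_*\in Q_t$ and $\max_{\psi\in V_t^\circ}\psi^\top A_t^\circ\le1+h$.* Here $h=\eta h_j$, for a constant $\eta\le1/2$ to be chosen. If $Q_t$ is non-empty, then $A_t^\circ$ is one of $K$ items that are independent of $V_t^\circ$. We apply Lemma 5 to each item and divide by $|P|\asymp\prod_i\omega_i(P)$. Since the phase is wide, the probability is

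$$\lesssim T\,\frac{h^2\log(1/h)}{w_{j,1}}\prod_{i=2}^d\sqrt{\frac h{w_{j,i}}}\ \lesssim\ \eta^2\log(1/\eta)\,R\rho\log n\ \le\ \eta^2\log(1/\eta).$$

The second step uses (2). The hidden constants do not depend on $\eta$, so a small enough $\eta$ makes the probability at most $\gamma$.

*(iii) $\psi_*$ lies in an exceptional cap of Lemma 6.* We apply the lemma to the simulated cuts that split $V_t^\circ$ into two parts of positive volume.

*(iv) $\psi_*\in Q_t$ for some $t$, and the revealed compliances leave a cell of volume below $\gamma2^{-K}|Q_t|$.* The probability bound holds because each $Q_t$ is split into at most $2^K$ cells.

Suppose that $\mathcal E$ holds, none of these events occurs, and an override ends the phase in round $t$. If $Q_t$ is all of $V_t$, then $\omega_i(Q_t)\gtrsim w_{j,i}\ge w_{j+1,i}$. Otherwise $Q_t$ is a cap, and its height is at least $\eta h_j/S$ because (ii) fails. Since $h_j\le w_{j,d}$, Lemma 6 gives

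$$\omega_i(Q_t)\gtrsim\sqrt{h_jw_{j,i+1}}=w_{j+1,i}\quad(i<d),\qquad\omega_d(Q_t)\gtrsim h_j=w_{j+1,d}.$$

In both cases, (G3) and the failure of (iv) transfer these bounds to $P_{j+1}$. So phase $j+1$ is wide for a suitable constant $c_{j+1}$.

**Step 3: All phases.** With probability at least $1/2-\gamma-4(k+1)\gamma>0$, we have $N\le k$, the event $\mathcal E$ holds, and no excluded event occurs in any wide phase. Then every phase is wide, and round $n$ belongs to a phase $j\le k$. Since (i) fails,

$$\omega_1(V_n)\gtrsim w_{j,1}\ge\rho^{\tau_k}.$$

By (8), $n\rho^{\tau_k}\lesssim R$. As $R\gtrsim1$, this gives $R^{1+\tau_k}\gtrsim n(\log n)^{-\tau_k}$, which is the claim. □

## B PROOF OF THEOREM 2

We may assume that $n$ exceeds a constant. Fix a phase $j<k$, and drop the index $j$ from $w_{j,i}$, $h_j$, and $\varepsilon_j$. Let $V$ be the plausible set at the start of the phase, and let $v(\psi)=M^{-1}(\psi-\bar\psi)$. Steps 1 and 2 prove (4) by induction on $j$.

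**Step 1: The frame.** The eigenvalues of $M$ are $\asymp w_1,\dots,w_d$. We claim that for each $\psi\in V$, the vector $v=v(\psi)$ satisfies

$$\|v\|\le0.9\,v^\top\psi,\qquad v^\top\psi\asymp1,\qquad e^\top v\gtrsim1\ \text{ for some unit top eigenvector }e\text{ of }M.\tag{9}$$

In phase $0$, we have $v=\psi$ and take $e=\psi/\|\psi\|$. In later phases, (4) and (6) give $\|v-\bar a\|\le1/(20S)$. By (5),

$$v^\top\psi=1+\bar a^\top(\psi-\hat\psi)+(v-\bar a)^\top\psi\in[0.9,1.1]$$

for large $n$, because $w_1\to0$. The rest of (9) follows from (5), with $e=e_1$.

Now $\|\psi-\bar\psi\|_{M^{-1}}^2=\|v\|_M^2\asymp w_1$ for all $\psi\in V$. Therefore, throughout the phase,

$$r_t^2\asymp w_1,\qquad\varepsilon r_t^2\asymp h.\tag{10}$$

**Step 2: What an override reveals.** Suppose that $a$ is overridden in round $t$, and let $r=r_t$. For $\psi\in V_{t+1}$, put $z=M^{-1/2}(\psi-\bar\psi)$. Then $\|z\|\le r$. By (3) and $a^\top\psi>1$, the component of $z$ along $M^{1/2}a$ exceeds $(1-\varepsilon)r$.

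Let $\hat z$ correspond to $\hat\psi\in V_{t+1}$. Both $z$ and $\hat z$ lie in this spherical cap, so $\|z-\hat z\|^2\le8\varepsilon r^2$. Their squared norms lie in $[(1-2\varepsilon)r^2,r^2]$, and thus

$$2|\hat z^\top(z-\hat z)|=\big|\|z\|^2-\|\hat z\|^2-\|z-\hat z\|^2\big|\le10\varepsilon r^2.$$

With $x=\psi-\hat\psi$ and $\hat v=v(\hat\psi)$, these bounds and (10) give $\|x\|_{M^{-1}}^2\lesssim h$ and $|\hat v^\top x|\lesssim h$.

By (9), we can choose an ordered eigenbasis of $M$ in which $\hat v_1\gtrsim1$. In this basis, the linear map $Jx=(x_2,\dots,x_d,\hat v^\top x)$ has $\|J^{-1}\|\lesssim1$. By (2), $|(Jx)_i|\lesssim w_{j+1,i}$ for all $i$.

So $V_{t+1}-\hat\psi$ lies in the image of a ball of constant radius under $J^{-1}\operatorname{diag}(w_{j+1,1},\dots,w_{j+1,d})$. The $i$-th singular value of this matrix is at most $\|J^{-1}\|w_{j+1,i}$. Its left singular vectors give (4) for phase $j+1$.

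**Step 3: The length of a phase.** Fix a round $s$ of the phase and let $r=r_s$. Let $E$ be the set of actions that are admissible in round $s$. They stay admissible for the rest of the phase, because $r_t$ does not increase. Call $\psi\in V_s$ *outer* if $\|\psi-\bar\psi\|_{M^{-1}}\ge(1-\varepsilon/2)r$. We claim that for every outer $\psi$ and $X\sim p$,

$$\mathbb P(X\in E,\ X^\top\psi>1)\gtrsim q:=h\prod_{i=2}^d\sqrt{h/w_i}.\tag{11}$$

Let $v=v(\psi)$, and use an ordered eigenbasis of $M$ with $v_1\gtrsim1$. Consider $b=v+\zeta$, where $\zeta_1=0$ and $\|\zeta\|_M^2\le\eta h$ for a small constant $\eta$. We have

$$b^\top(\psi-\bar\psi)=b^\top Mv\ge\|b\|_M\|v\|_M-\tfrac12\|\zeta\|_M^2.$$

Moreover, $\|v\|_M\ge(1-\varepsilon/2)r$. Since $b_1=v_1$, (10) gives $\varepsilon r\|b\|_M\gtrsim h$. So for small $\eta$,

$$b^\top\bar\psi+(1-\varepsilon)r\|b\|_M\le b^\top\psi-\tfrac12\varepsilon r\|b\|_M+\tfrac12\eta h\le b^\top\psi-\eta h.$$

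Take $y\in(b^\top\psi-\eta h,\,b^\top\psi)$ and $a=b/y$. As $\|\zeta\|^2\lesssim\eta h/w_d\le\eta$, (9) gives $y\asymp1$ and $\|a\|\le1$ for small $\eta$. By the last display, $a\in E$, and clearly $a^\top\psi>1$. The map $(y,\zeta)\mapsto a$ is injective with Jacobian $v_1y^{-d-1}\asymp1$, and its domain has volume $\asymp q$. This proves (11).

We now use the net theorem of Haussler and Welzl [5]. For a family of sets of VC dimension at most $d+1$, an i.i.d. sample of size $O(q^{-1}(d\log(2d/q)+\log(1/\delta)))$ meets every member of probability at least $q$, except with probability $\delta$.

Apply it to the sets $E\cap\{a:a^\top\psi>1\}$ with $\delta=n^{-2}$. For some $m\lesssim q^{-1}\log n$, with probability at least $1-n^{-2}$, the items $X_{s,1},\dots,X_{s+m-1,1}$ meet the set of every outer $\psi$. If the phase survives these rounds, each such item was either certified, or proposed and accepted. In both cases, $\psi\notin V_{s+m}$. Hence $r_{s+m}\le(1-\varepsilon/2)r_s$.

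By (10), the radius can shrink in this way only $\lesssim1/\varepsilon$ times. Split the phase into blocks of $m$ rounds and take a union bound over at most $n$ blocks. By (2), the expected length of the phase is

$$\lesssim\frac{\log n}{\varepsilon q}=\frac{\log n}{\rho\,w_1}.\tag{12}$$

**Step 4: Regret.** Call a round *ambiguous* if some item complies but is not certified. In phase $j\le k$, the diameter of $V_t$ is $\lesssim w_{j,1}$. Such an item therefore has $|X^\top\psi_*-1|\lesssim w_{j,1}$, which has probability $\lesssim w_{j,1}$ given the past. By (12), the expected number of ambiguous rounds is

$$\lesssim\frac{k\log n}\rho+n\rho^{\tau_k}\lesssim n^{\alpha_k}(\log n)^{1-\alpha_k}.$$

Each ambiguous round and each override costs at most $1$. In every other round, `LinUCB` chooses, and the certified actions are exactly the compliant ones. Section 3.2 bounds the regret of these rounds. □

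## C PROOF OF PROPOSITION 3

(a) Let $\Lambda_u(H)$ be the left-hand side of the first equation in (1). Its slope in $H$ is $(d+3)/2$. We show by induction that $u=u^{(j)}$ is sorted and $0\le\Lambda_u(u_d)\le1/2$. These imply

$$\delta_j:=H_j-u_d^{(j)}\in\Big[\frac1{d+3},\frac2{d+3}\Big].$$

The case $j=0$ is clear. If the claim holds for $u$, then $u'=u^{(j+1)}$ is sorted and

$$0\le\Lambda_{u'}(u'_d)=(H_j-u_2)+\frac14\sum_{i=3}^d(H_j-u_i)\le\frac12\Lambda_u(H_j)=\frac12.$$

(b) The value of $\tau_1$ follows from $H_0=2/(d+3)$. Direct substitution gives

$$\sum_i(u_i'-u_i)=(H_j-u_1)+\frac12\sum_{i\ge2}(H_j-u_i),\qquad\sum_i2^{1-i}(u'_i-u_i)=H_j-u_1.$$

By (1), the two sums add up to $1$. So $\sum_i(1+2^{1-i})u_i^{(k)}=k$. The weights add up to $D$, and hence

$$\epsilon_k=\sum_i(1+2^{1-i})(u_i^{(k)}-u_1^{(k)})\ge0.$$

The recursion also gives $u^{(k)}_{i+1}-u^{(k)}_i=2^{i-d}\delta_{k-d+i}$, where $\delta_j=0$ for $j<0$. Thus $\epsilon_k$ is a non-negative combination of $\delta_{k-d+1},\dots,\delta_{k-1}$, with total weight

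$$2^{1-d}\sum_{i=1}^d(1+2^{1-i})(2^{i-1}-1)=2^{1-d}(2^d-3+2^{1-d})\le2.$$

Therefore $\epsilon_k\le4/(d+3)$.

(c) Since $\epsilon_{d+3}<1$, we have $D\tau_{d+3}>d+2>D$. For $d\ge4$, the lower bound on $\delta_j$ gives

$$\epsilon_{d+2}\ge2^{1-d}\,\frac{2^d-3}{d+3}>2^{1-d},$$

and so $D\tau_{d+2}<D$. The cases $d=2$ and $d=3$ are computed in Section 5. □

## D TECHNICAL LEMMAS

We use the notation of Appendix A.

**Lemma 5.** *Let $V\subseteq P\subseteq P_0$ be convex bodies. Let $m(a)=\max_{\psi\in V}a^\top\psi$ and $Q(a)=\{\psi\in V:a^\top\psi>1\}$. For $X\sim p$ and $0<h\le1/2$,*

$$\mathbb E\big[|Q(X)|\,\mathbb 1\{m(X)\le1+h\}\big]\lesssim h^2\log(1/h)\prod_{i=2}^d\sqrt{h\,\omega_i(P)}.$$

*Proof.* Let $Z(v)=\{\psi\in V:v^\top\psi\ge m(v)-h\}$. Only actions with $1\le m(a)\le1+h$ contribute to the expectation. For them, $Q(a)\subseteq Z(sa)$ for all $s\in[1/2,1]$. We average over $s$ and substitute $v=sa$. For a fixed $v$, the relevant values of $s$ lie in $[m(v)-h,m(v)]$. So the expectation is

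$$\lesssim h\int_{\|v\|\le S}|Z(v)|\,dv.\tag{13}$$

Align the coordinates with the box around $P$ from (G4), and write $\psi=(\psi_1,x)$ and $v=(v_1,y)$. Fix $v_1$, and let

$$G=\{(x,y):\|y\|\le S,\ (\psi_1,x)\in Z(v_1,y)\text{ for some }\psi_1\}.$$

For each $(x,y)$, the set of such $\psi_1$ has length at most $\min\{1,h/|v_1|\}$.

For two points of $G$, adding $v^\top(\psi-\psi')\ge-h$ and $v'^\top(\psi'-\psi)\ge-h$ gives

$$(y-y')^\top(x-x')\ge-2h.$$

So $G$ is nearly a monotone relation, and we use a weighted form of Minty's change of variables [12]. Let $W=\operatorname{diag}(\omega_2(P),\dots,\omega_d(P))$, and replace $y$ by $z=x+Wy$. Two points with the same $z$ have $\|x-x'\|_{W^{-1}}^2\le2h$. Hence each fiber has volume $\lesssim\prod_{i\ge2}\sqrt{h\,\omega_i(P)}$.

The variable $z$ ranges over a box of volume $\lesssim\det W$, which cancels the Jacobian $1/\det W$. Therefore $|G|\lesssim\prod_{i\ge2}\sqrt{h\,\omega_i(P)}$. Finally,

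$$\int_{-S}^S\min\{1,h/|v_1|\}\,dv_1\lesssim h\log(1/h).$$

Substituting both bounds into (13) proves the lemma. □

**Lemma 6.** *Cut finitely many caps $Q_1,Q_2,\dots$ from a convex body $P$, one after another, each by a hyperplane through the interior of what remains. Let $b_t$ be the height of $Q_t$ above its hyperplane, and let $\omega_i=\omega_i(P)$. For $\gamma\in(0,1)$, apart from exceptional caps of total volume at most $\gamma|P|$,*

$$\omega_{i-1}(Q_t)\ge c\sqrt{\omega_i\min\{b_t,\omega_i\}}\quad(2\le i\le d),\qquad\omega_d(Q_t)\ge c\min\{b_t,\omega_d\},$$

*where $c>0$ depends only on $d$ and $\gamma$.*

*Proof.* In this proof, constants depend only on $d$ and $\gamma$. Fix $i\ge2$. Let $L$ attain the maximum in the definition of $\omega_i(P)$, and let $\Pi$ be the orthogonal projection onto $L$. Our potential is the partial surface area

$$\Phi(V)=\int_{\partial V}\|\Pi\nu\|.$$

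Applying (G1) to an orthonormal basis of $L$ gives $\Phi(P)\le2d^2|P|/\omega_i$.

Consider a cap $Q$ of height $b$. Let $F$ be its base, $-e$ the outer normal of $Q$ on $F$, and $\Gamma$ the rest of its boundary. By the divergence theorem, $\int_\Gamma\nu=|F|e$. Choose a unit vector $\bar e\in L$ with $\Pi e=\|\Pi e\|\bar e$. Removing $Q$ lowers the potential by

$$\Delta=\int_\Gamma\|\Pi\nu\|-|F|\,\|\Pi e\|=\int_\Gamma\big(\|\Pi\nu\|-\nu^\top\bar e\big)\ge0.$$

These decrements add up to at most $\Phi(P)$. So the caps with $\Delta>2d^3|Q|/(\gamma\omega_i)$ have total volume at most $\gamma|P|/d$. We call a cap exceptional if this happens for some $i$.

For any other cap, $\Delta\lesssim|Q|/\omega_i$, and (G2) gives

$$\Phi(Q)=\Delta+2|F|\,\|\Pi e\|\lesssim\frac{|Q|}{\min\{b,\omega_i\}}.$$

When $i=d$, we have $2\sigma_\xi(Q)\le\Phi(Q)$ for every unit $\xi$. The bound on $\omega_d(Q)$ then follows from (G1).

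For the remaining bounds, take a unit $\xi\in L$ orthogonal to $\bar e$. Then $\xi^\top e=0$, so $F$ contributes nothing to $\sigma_\xi(Q)$. On $\Gamma$,

$$(\nu^\top\xi)^2\le\|\Pi\nu\|^2-(\nu^\top\bar e)^2\le2\|\Pi\nu\|\big(\|\Pi\nu\|-\nu^\top\bar e\big).$$

By the Cauchy–Schwarz inequality,

$$2\sigma_\xi(Q)\le\sqrt{2\Phi(Q)\Delta}\lesssim\frac{|Q|}{\sqrt{\omega_i\min\{b,\omega_i\}}}.$$

Now (G1) gives $\ell_\xi(Q)\gtrsim\sqrt{\omega_i\min\{b,\omega_i\}}$. This holds for all unit $\xi$ in a subspace of dimension $i-1$, which proves the bound on $\omega_{i-1}(Q)$. □
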